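\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Generalized proximal distances in convex bilevel optimization:\\ a threshold on the growth of the penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the penalized proximal point method with generalized distances when both levels are convex minimization problems on a compact convex set, the distance is smooth and nondegenerate around that set, and the usual summability condition holds. If the step sizes lie between two positive constants and the penalties are nondecreasing with $\sup_k\varepsilon_{2k}/\varepsilon_k<\infty$, we prove that the iterates converge to a solution for every such distance. No induced distance or three-point inequality is required. Faster penalization changes the answer. In dimension at least four, for a constant step and any nondecreasing penalties with $k(\varepsilon_{k+1}/\varepsilon_k-1)\to\infty$, the method converges on all these problems if and only if the distance agrees, to second order on the diagonal, with a Bregman distance multiplied by a positive function. We interpret the threshold for the allocation of tasks in a hierarchical organization.
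\end{abstract}

\section{Introduction}

An organization revises its allocation of tasks each period. It weighs the losses of a leader against those of the followers, pays a cost to change, and gives the leader more and more priority. Does the allocation settle into a routine? Bento, Cruz Neto, Lopes, Soares and Soubeyran in~\cite{B} modeled this process by a proximal method for bilevel equilibrium problems. Their affirmative answer requires the cost to change to have a special structure. We ask when this structure is needed.

In mathematical terms, we consider the case where both levels have a potential. Given convex functions $F,H$ on a compact convex set $K\subset\R^n$, the problem is
\begin{equation}\label{BP}
\text{minimize } H(x)\quad\text{subject to}\quad x\in\argmin_K F .
\end{equation}
It is the bilevel equilibrium problem of~\cite{B} for the bifunctions $F(y)-F(x)$ and $H(y)-H(x)$. The method is
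\begin{equation}\label{method}
x^k=\argmin_{x\in K}\Big\{\varepsilon_kF(x)+H(x)+\frac1{\lambda_k}d(x,x^{k-1})\Big\},\qquad \varepsilon_k\to\infty,
\end{equation}
where $d$ is a generalized proximal distance.

For the Euclidean distance, Cabot in~\cite{C} studied this method and Moudafi in~\cite{M} extended it to bifunctions. Convergence of the iterates is usually obtained under a summability condition due to Attouch and Czarnecki~\cite{AC}; see~\cite{ACP,ACC} and, for recent rates and accelerated methods, Bo\c t et al.~\cite{BCCH,BCH}. For other distances, the analysis in~\cite{B} follows Auslender and Teboulle~\cite{AT} and Burachik and Dutta~\cite{BD}. It assumes that $d$ has an induced distance $D$, satisfying in particular the three-point inequality
\begin{equation}\label{three}
\ip{\nabla_1d(x,y)}{z-x}\le D(z,y)-D(z,x).
\end{equation}
These proofs rest on the fact that a distance to each solution almost decreases. Such an argument is not available for a general cost. Indeed, Alvarez, Bolte and Brahic in~\cite[Theorem 3.1]{ABB} showed that the fields $x\mapsto x-z$ are all gradients for a Riemannian metric exactly when the metric is a Hessian.

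We show that the need for special structure depends on how fast the penalty grows. Let $d$ be regular, that is, smooth on an open convex set containing $K$, strictly convex in its first variable, and with positive definite Hessian $G(y)=\nabla^2_{11}d(y,y)$ on the diagonal. Assume the summability condition, stated as (A3) below, and $\inf_k\lambda_k>0$. We prove the following.
\begin{itemize}
\item[i)] If the steps are bounded and the penalties are nondecreasing with $\sup_k\varepsilon_{2k}/\varepsilon_k<\infty$, then $\{x^k\}$ converges to a solution, for every regular $d$ and in every dimension (Theorem~\ref{T1}). This covers $\varepsilon_k=k^a$ for all $a>0$.
\item[ii)] If $G$ is a positive function times a Hessian, in which case we call $d$ \emph{conformally Bregman}, then convergence holds for arbitrary $\varepsilon_k\to\infty$ (Theorem~\ref{T2}).
\item[iii)] If $n\ge4$ and $d$ is not conformally Bregman, then for every constant step and every nondecreasing sequence with $k(\varepsilon_{k+1}/\varepsilon_k-1)\to\infty$, there is a problem, with $H$ affine and (A3) satisfied, on which $\{x^k\}$ does not converge (Theorem~\ref{T4}). This covers $\varepsilon_k=2^k$ and $\varepsilon_k=k^{\log k}$.
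\end{itemize}
Thus faster penalization, which makes the summability condition easier to satisfy, can destroy convergence. As in~\cite{B}, the set $K$ lies in the interior of the domain of $d$. Statements i) and ii) concern problem~\eqref{BP}, not general monotone bifunctions.

The proof of i) replaces Fej\'er monotonicity by an estimate of the area swept by the iterates. Its closest antecedents are the length estimates for self-contracted curves of Manselli and Pucci~\cite{MP} and Daniilidis et al.~\cite{DDDL,DDD}. Here the objective changes at each step, and the iterates are self-contracted only up to additive errors and in a variable metric. The proof of iii) shows that, with one spare coordinate, a fast penalty can make the method trace curves that wind many times around the solution set. Convex interpolation was used for other counterexamples by Bolte and Pauwels in~\cite{BP}.

Section 2 describes the model and the class of distances. Section 3 gives the assumptions and the algorithm. Section 4 proves the area estimate. Section 5 contains the convergence and divergence theorems and their meaning for organizations.

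\section{Stay and change dynamics with general costs to change}

\subsection{A model of task allocation}

As in~\cite{B}, a point $x\in K$ lists the efforts spent on $n$ tasks. The leader has loss $F(x)$ and the followers have total loss $H(x)$. In period $k$ the leader's loss has weight $\varepsilon_k$, and moving from $y$ to $x$ costs $d(x,y)/\lambda_k$. Costs need not be symmetric, and tasks may interact. For instance, in
\begin{equation}\label{example}
d(x,y)=\tfrac12(1+y_2^2)(x_1-y_1)^2+\tfrac12\sum_{i\ge2}(x_i-y_i)^2,
\end{equation}
the first task is harder to change when much effort is spent on the second.

\subsection{From costs to change to regular proximal distances}

Let $\Omega\subset\R^n$ be open and convex.

\begin{definition}
A $C^\infty$ function $d:\Omega\times\Omega\to\R_+$ is a \emph{regular proximal distance} if, for every $y\in\Omega$, we have $d(y,y)=0$, the function $d(\cdot,y)$ is strictly convex, and $G(y):=\nabla_{11}^2d(y,y)$ is positive definite. It is \emph{conformally Bregman} if $G=\rho\nabla^2g$ for some smooth functions $\rho>0$ and $g$ on $\Omega$.
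\end{definition}

The last condition says that $d(x,y)=\rho(y)D_g(x,y)+O(\|x-y\|^3)$, where $D_g(x,y)=g(x)-g(y)-\ip{\nabla g(y)}{x-y}$. Rescaled Bregman distances occur in information geometry; see Kurose~\cite{K}.

From now on $d$ is regular and $c:=\nabla_1d$. By Taylor's formula and compactness, each compact convex set $K\subset\Omega$ has a constant $C$ such that, for $x,y\in K$ and $w\in[x,y]$,
\begin{equation}\label{reg}
C^{-1}\|x-y\|^2\le d(x,y)\le C\|x-y\|^2,\qquad \|c(x,y)-G(w)(x-y)\|\le C\|x-y\|^2 .
\end{equation}
The letter $C$ will denote constants that may change from line to line. For $v\in\R^n$, let $\alpha_v$ be the differential form $\ip{G(x)v}{\dd x}$, and let $\alpha_1,\dots,\alpha_n$ correspond to the canonical basis.

\medskip
\noindent{\it Remark 2.1.} Regular Bregman distances are conformally Bregman, and so are all regular distances of the form $\sum_id_i(x_i,y_i)$. The cost~\eqref{example} is not, if $n\ge3$. Indeed, each $\alpha_i/\rho$ would be closed. For $i=2,3$ this forces $\rho$ to be constant, and $\alpha_1=(1+x_2^2)\,\dd x_1$ is not closed.

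\begin{proposition}\label{frob}
Let $n\ge3$. If $\alpha_v\wedge\dd\alpha_v=0$ on $\Omega$ for every $v\in\R^n$, then $d$ is conformally Bregman.
\end{proposition}
\begin{proof}
The forms $\alpha_i$ are a basis at each point. The hypothesis gives $\dd\alpha_i=\zeta^i\wedge\alpha_i$, with $\zeta^i$ determined modulo $\alpha_i$. Applied to $\alpha_i+\alpha_j$, it gives $(\zeta^i-\zeta^j)\wedge\alpha_i\wedge\alpha_j=0$. Hence the coefficient of $\alpha_l$ in $\zeta^i$ is the same for all $i\ne l$, and a single smooth form $\zeta$ satisfies $\dd\alpha_i=\zeta\wedge\alpha_i$ for all $i$.

Differentiating, we get $\dd\zeta\wedge\alpha_i=0$ for all $i$. Since $n\ge3$, this implies $\dd\zeta=0$, so $\zeta=\dd\log\rho$ on the convex set $\Omega$. Each $\alpha_i/\rho$ is then closed, so $G/\rho$ is the Jacobian of a map. Since $G$ is symmetric, that map is a gradient.
\end{proof}

\section{The standing assumptions for the bilevel problem}

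We assume:
\begin{description}
\item[(A1)] $K\subset\Omega$ is nonempty, compact and convex, and $F,H:K\to\R$ are convex and lower semicontinuous;
\item[(A2)] $\lambda_k\ge\theta>0$, $\varepsilon_k>0$ and $\varepsilon_k\to\infty$.
\end{description}
The solution set $S^*$ of~\eqref{BP} is then nonempty. Adding constants, we arrange that $F=H=0$ on $S^*$. Put
\[
\Psi_k:=\varepsilon_kF+H,\qquad \omega_k:=-\min_K\Big(\frac{\varepsilon_k}2F+H\Big)\ge0 .
\]
The summability condition is
\begin{description}
\item[(A3)] $\sum_k\lambda_k\omega_k<\infty$.
\end{description}

\noindent{\it Remark 3.1.} Conditions on the penalized value appear in~\cite{C,ACC}. Extend $F,H$ by $+\infty$ outside $K$. If $z\in S^*$, $p$ is normal to $\argmin F$ at $z$, and $-p\in\partial H(z)$, then $-H(x)\le\ip p{x-z}$. Therefore
\[
\omega_k\le\frac{\varepsilon_k}2\Big[F^*\Big(\frac{2p}{\varepsilon_k}\Big)-\sigma_{\argmin F}\Big(\frac{2p}{\varepsilon_k}\Big)\Big],
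\]
where $F^*$ is the conjugate and $\sigma_{\argmin F}$ the support function. Equality holds if $H$ is affine and $p=-\nabla H$. So hypothesis $(\mathcal H)$, as it is used in~\cite{B}, implies (A3), and the two coincide in the affine case. If $H$ is Lipschitz and $F\ge C^{-1}\dist(\cdot,\argmin F)^r$ with $r>1$, then $\omega_k=O(\varepsilon_k^{-1/(r-1)})$. In that case (A3) holds for bounded steps and $\varepsilon_k=k^a$ with $a>r-1$.

\begin{alg}\label{alg}
Choose $x^0\in K$. For $k\ge1$, let $x^k$ be the unique minimizer in~\eqref{method}.
\end{alg}

With $c^k:=c(x^k,x^{k-1})$, the optimality condition reads
\begin{equation}\label{opt}
\ip{c^k}{y-x^k}\ge\lambda_k\big(\Psi_k(x^k)-\Psi_k(y)\big),\qquad y\in K .
\end{equation}
Up to a shift of the index, this is the regularized equilibrium problem of~\cite{B}. We also set
\begin{equation}\label{psi}
\Delta_k:=x^k-x^{k-1},\qquad \psi_k:=\Psi_k(x^k)+\omega_k\ \ge\ \frac{\varepsilon_k}2F(x^k)\ \ge\ 0 .
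\end{equation}

\begin{lemma}\label{basic}
Assume \textup{(A1)--(A3)}. Then:
\begin{description}
\item[(a)] some cluster point $z$ of $\{x^k\}$ belongs to $S^*$;
\item[(b)] if $\{x^k\}$ does not converge to this point, there is $C_0\ge1$ with the following property. For every small $r>0$ there is a sequence of pairs $p<q$ along which $p\to\infty$, $x^p\to z$, $\psi_p\to0$, and
\[
\|x^q-z\|>r,\qquad \|x^k-z\|\le C_0r\quad(p\le k\le q).
\]
\end{description}
\end{lemma}
\begin{proof}
Comparing $x^k$ with any $z^*\in S^*$ in~\eqref{method} gives
\begin{equation}\label{compare}
\lambda_k\Psi_k(x^k)+d(x^k,x^{k-1})\le d(z^*,x^{k-1}).
\end{equation}
Thus $\Psi_k(x^k)$ is bounded above. Since $H$ is bounded below, $F(x^k)\to0$, and $\ell:=\liminf H(x^k)$ is finite. Take $x^{k_j}\to z$ with $H(x^{k_j})\to\ell$. Then $F(z)=0$ and $0\le H(z)\le\ell$. Compare $x^{k_j+1}$ with $z+t(z^*-z)$, where $0<t<1$, and let $j\to\infty$. This gives $\ell\le(1-t)\ell+Ct^2/\theta$. Hence $\ell=0$, which proves (a).

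By~\eqref{reg} and~\eqref{compare},
\[
\lambda_k\psi_k+\|x^k-z\|^2\le C\big(\|x^{k-1}-z\|^2+\lambda_k\omega_k\big),
\]
and $\lambda_k\omega_k\to0$. For (b), choose $p$ with $x^{p-1}\to z$, and let $q$ be the first index after $p$ with $\|x^q-z\|>r$. Then apply this inequality at $k=p$ and at $k=q$.
\end{proof}

\section{An area estimate in place of the induced distance}

Let $x:I\to\R^n$ be a Lipschitz curve on a compact interval. For $J=[s,t]\subset I$, write $\Delta_Jx=x(t)-x(s)$. Let $N_r(x;I)$ be the largest number of subintervals $J$ with disjoint interiors and $\|\Delta_Jx\|\ge r$. Define
\[
\A(x;I):=\int_0^\infty rN_r(x;I)\,\dd r .
\]
We use three immediate properties.
\begin{description}
\item[(N1)] If $D=\diam x(I)$, then $D^2/2\le\A(x;I)\le D\int_I\|\dot x\|<\infty$.
\item[(N2)] If the intervals $I_j\subset I$ have disjoint interiors, then $\sum_j\A(x;I_j)\le\A(x;I)$.
\item[(N3)] $\A(x+y;I)\le4\A(x;I)+4\A(y;I)$, because $N_r(x+y;I)\le N_{r/2}(x;I)+N_{r/2}(y;I)$.
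\end{description}

The next lemma shows that $\A$ controls line integrals as an enclosed area would. It is an endpoint inequality of the type introduced by Young~\cite{Y}. Summing over scales of oscillation is a known technique; see \L ochowski~\cite{L}.

\begin{lemma}\label{young}
If $\beta$ is an $L$-Lipschitz vector field on $x(I)$ and $t_0=\min I$, then
\[
\Big|\int_I\ip{\beta(x)}{\dot x}\,\dd t-\ip{\beta(x(t_0))}{\Delta_Ix}\Big|\le48L\,\A(x;I).
\]
\end{lemma}
\begin{proof}
We may assume $D=\diam x(I)>0$. Put $r_j=2^{-j}D$ and $x_0\equiv x(t_0)$. For $j\ge1$, mark $t_0$, and then successively mark the first time at which $x$ is at distance $r_j$ from its position at the previous mark. There are at most $N_{r_j}$ marks after $t_0$. Let $x_j(t)$ be the position at the last mark not exceeding $t$. Then $\|x-x_j\|\le r_j$ for all $j\ge0$.

For $j\ge1$, the interval $I$ splits into at most $2N_{r_j}+1\le3N_{r_j}$ pieces on which both $x_j$ and $x_{j-1}$ are constant. On each piece the increment of $x$ is at most $2r_j$, and $\|x_j-x_{j-1}\|\le3r_j$. Hence
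\[
\Big|\int_I\ip{\beta(x_j)-\beta(x_{j-1})}{\dot x}\,\dd t\Big|\le18Lr_j^2N_{r_j}\le48L\int_{r_j/2}^{r_j}rN_r\,\dd r .
\]
Summing over $j$ gives the result.
\end{proof}

\begin{theorem}\label{area}
There are $\delta_n,C_n>0$, depending only on $n$, with the following property. Let $B$ be the closed ball with center $z$ and radius $R$. Let $G$ be an $L$-Lipschitz field of symmetric matrices on $B$, with $G(z)=\Id$ and $0<LR\le\delta_n$. Let $x:I\to B$ be Lipschitz and $\eta\ge0$ integrable, and suppose that
\begin{equation}\label{qsc}
\ip{G(x(t))\dot x(t)}{x(t')-x(t)}\ge-\eta(t)
\end{equation}
for almost every $t\in I$ and all $t'\in I$ with $t'\ge t$. Then
\[
\A(x;I)\le C_n\Big(R^2+\int_I\eta\Big).
\]
\end{theorem}
\begin{proof}
Put $\delta=LR\le1$, and let $y$ be a primitive of $G(x)\dot x$. For a unit vector $v$, Lemma~\ref{young} applied to $G(\cdot)v$ gives
\begin{equation}\label{xy}
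|\ip v{\Delta_Jx}|\le|\ip v{\Delta_Jy}|+\delta\|\Delta_Jx\|+48L\,\A(x;J).
\end{equation}
We prove the following claim by induction on $m$. All constants depend only on $m$.

\emph{Claim.} Let $P$ be an orthogonal projection of rank $m$, let $I'=[t_0,t_*]\subset I$, and let $\eta'\ge0$ be integrable. Suppose that $\ip{P\dot y(t)}{x(t')-x(t)}\ge-\eta'(t)$ for almost every $t\in I'$ and all $t'\in[t,t_*]$. Then, with $D=\diam Px(I')$,
\[
\A(Px;I')\le C\Big(D^2+\int_{I'}\eta'+\delta\,\A(x;I')\Big).
\]

The claim is trivial if $m=0$ or $D=0$. Otherwise choose $t_0<t_1<\cdots$ with $\diam Px([t_j,t_*])=D_j:=2^{-j}D$. Put
\[
I_j=[t_j,t_{j+1}],\qquad Q_j=D_j^2+\int_{I_j}\eta'+\delta\,\A(x;I_j).
\]

\emph{Step 1: one component of $y$ has controlled variation.} The set $Px([t_{j+1},t_*])$ contains two points $\bar x\pm(D_j/4)v$, where $v$ is a unit vector in the range of $P$. Applying the hypothesis to both, we get
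\[
\tfrac14D_j|\ip v{\dot y}|\le\eta'+\ip{\dot y}{\bar x-Px}\quad\text{a.e. on }I_j .
\]
The last term equals $\ip{\dot x}{\bar x-Px}+\ip{\beta(x)}{\dot x}$, where $\beta(w)=(G(w)-\Id)(\bar x-Pw)$. The first summand is the derivative of $-\frac12\|\bar x-Px\|^2$, so its integral over $I_j$ is at most $D_j^2/2$. The field $\beta$ is $3\delta$-Lipschitz on $B$, and $\|\beta(x(t_j))\|\le\delta D_j$. By Lemma~\ref{young} and (N1), the integral of the second summand is at most
\[
\delta D_j\sqrt{2\A(x;I_j)}+144\,\delta\,\A(x;I_j).
\]
Therefore
\begin{equation}\label{var}
D_j\int_{I_j}|\ip v{\dot y}|\le CQ_j .
\end{equation}

\emph{Step 2: the same component of $x$.} If $|\ip v{\Delta_Jx}|\ge r$, then one of the three terms on the right of~\eqref{xy} is at least $r/3$. Using (N2), we obtain
\[
N_r(\ip vx;I_j)\le\frac3r\int_{I_j}|\ip v{\dot y}|+N_{r/(3\delta)}(x;I_j)+\frac{144L}r\A(x;I_j).
\]
The left side vanishes for $r>D_j$. Multiply by $r$ and integrate over $(0,D_j]$. Since $LD_j\le2\delta$, \eqref{var} gives $\A(\ip vx;I_j)\le CQ_j$.

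\emph{Step 3: the other components.} On $I_j$, the projection $P'=P-vv^{T}$ satisfies the hypothesis of the claim with error $\eta'+D_j|\ip v{\dot y}|$. By induction and~\eqref{var}, $\A(P'x;I_j)\le CQ_j$. By Step 2 and (N3), $\A(Px;I_j)\le CQ_j$.

\emph{Step 4: summation.} An interval on which $Px$ has increment at least $r>0$ starts in some $[t_j,t_{j+1})$ with $D_j\ge r$. Either it lies in $I_j$ or it contains $t_{j+1}$ in its interior. Thus
\[
N_r(Px;I')\le\sum_jN_r(Px;I_j)+\#\{j:D_j\ge r\}.
\]
It follows that $\A(Px;I')\le C\sum_jQ_j+D^2$, and (N2) proves the claim.

For $P=\Id$, the claim reads $\A(x;I)\le C(4R^2+\int_I\eta+\delta\A(x;I))$. As $\A(x;I)$ is finite, it suffices to take $\delta_n\le\min\{1,1/(2C)\}$.
\end{proof}

\section{Regular proximal distances as a method for solving bilevel problems}

\begin{definition}
A positive nondecreasing sequence $\varepsilon_k\to\infty$ is \emph{tempered} if $\varepsilon_{2k}\le M\varepsilon_k$ for some $M$ and all $k\ge1$. It is \emph{fast} if $k(\varepsilon_{k+1}/\varepsilon_k-1)\to\infty$.
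\end{definition}

\subsection{Convergence without an induced distance}

\begin{theorem}\label{T1}
Let $d$ be any regular proximal distance. Assume \textup{(A1)--(A3)}, that $\lambda_k\le\Theta<\infty$, and that $\{\varepsilon_k\}$ is tempered. Then the sequence generated by Algorithm~\ref{alg} converges to a solution $z$ of~\eqref{BP}, and
\[
F(x^k)-F(z)=o\Big(\frac1{k\varepsilon_k}\Big),\qquad |H(x^k)-H(z)|=o\Big(\frac1k\Big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the values almost decrease.} The sequence $\{\omega_k\}$ is nonincreasing. Comparing $x^{k+1}$ with $x^k$ and using~\eqref{psi}, we get
\begin{equation}\label{almost}
\psi_{k+1}+\frac{d(x^{k+1},x^k)}{\lambda_{k+1}}\le\psi_k+(\varepsilon_{k+1}-\varepsilon_k)F(x^k)\le\Big(\frac{\varepsilon_{k+1}}{\varepsilon_k}\Big)^2\psi_k .
\end{equation}
Hence $\|\Delta_{k+1}\|^2\le C\psi_k$, and $\psi_l\le M^2\psi_i$ whenever $i\le l\le2i$. Averaging over $i$ gives
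\begin{equation}\label{average}
\psi_l\le\frac{2M^2}l\sum_{l/2\le i\le l}\psi_i .
\end{equation}
Fix $1\le p<q$. Put $\Sigma=\sum_{k=p}^q\psi_k$ and $\bar\psi_k=\max_{k\le l\le q}\psi_l$. Treating $l\le2k$ and $l>2k$ separately, we find $\bar\psi_k\le M^2\psi_k+2M^2\sum_{k<i\le q}\psi_i/i$. Consequently
\begin{equation}\label{hardy}
\sum_{k=p}^q\bar\psi_k\le3M^2\Sigma,\qquad\sum_{k=p+1}^q\|\Delta_k\|^2\le C\Sigma .
\end{equation}

\emph{Step 2: the area of the run.} Let $z$ be given by Lemma~\ref{basic}(a). After a linear change of coordinates, $G(z)=\Id$. Suppose that $x^p,\dots,x^q$ lie within distance $R$ of $z$, where $R$ is small. The constants below do not depend on $p,q,R$.

For $p<k\le l\le q$ we have $\Psi_k(x^l)\le\Psi_l(x^l)\le\bar\psi_k$. So~\eqref{opt} gives
\[
\ip{c^k}{x^l-x^k}\ge-\Theta(\omega_k+\bar\psi_k).
\]
Let $x(t)$, $t\in[p,q]$, be the piecewise affine curve with $x(k)=x^k$. For $t\in(k-1,k)$ we have $x^k-x(t)=(k-t)\Delta_k$. By~\eqref{reg} and the positivity of $G$,
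\begin{equation}\label{interp}
\ip{c^k}{w-x^k}\le\ip{G(x(t))\dot x(t)}{w-x(t)}+CR\|\Delta_k\|^2\qquad\text{if }\|w-z\|\le R .
\end{equation}
Each $x(t')$ with $t'\ge t$ is a convex combination of $x(t),x^k,\dots,x^q$. Therefore~\eqref{qsc} holds with $\eta=\Theta(\omega_k+\bar\psi_k)+CR\|\Delta_k\|^2$ on $(k-1,k)$. Put $W_p=\sum_{k\ge p}\omega_k$. Theorem~\ref{area} and~\eqref{hardy} give
\begin{equation}\label{runarea}
\A(x;[p,q])\le C(R^2+\Sigma+W_p).
\end{equation}

\emph{Step 3: the energy estimate.} Take $y=z$ in~\eqref{opt} and $w=z$ in~\eqref{interp}, integrate in $t$, and sum over $k$. With $\beta(w)=(G(w)-\Id)(z-w)$, we obtain
\[
\theta(\Sigma-\psi_p)-\Theta W_p\le\tfrac12\|x^p-z\|^2-\tfrac12\|x^q-z\|^2+\int_p^q\ip{\beta(x)}{\dot x}\,\dd t+CR\Sigma .
\]
On the ball, $\|\beta\|\le CR^2$ and $\beta$ is $CR$-Lipschitz. By Lemma~\ref{young} and~\eqref{runarea}, the integral is at most $CR(R^2+\Sigma+W_p)$. For all small $R$ we can absorb the terms in $\Sigma$:
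\begin{equation}\label{energy}
\|x^q-z\|^2+\theta\Sigma\le\|x^p-z\|^2+2\theta\psi_p+CW_p+CR^3 .
\end{equation}

If $x^k\not\to z$, apply~\eqref{energy} to the pairs of Lemma~\ref{basic}(b), with $R=C_0r$. In the limit we get $r^2\le CC_0^3r^3$, which is false for small $r$. Hence $x^k\to z$.

Now~\eqref{energy} holds for one large $p$ and all $q>p$, so $\sum_k\psi_k<\infty$. By~\eqref{average}, $k\psi_k\to0$. Also $k\omega_k\to0$, since $\{\omega_k\}$ is nonincreasing and summable. The rates follow from~\eqref{psi}.
\end{proof}

For conformally Bregman distances, a local version of the classical argument works for every penalty sequence.

\begin{theorem}\label{T2}
Let $d$ be regular and conformally Bregman, and assume \textup{(A1)--(A3)}. Then the sequence generated by Algorithm~\ref{alg} converges to a solution of~\eqref{BP}.
\end{theorem}
\begin{proof}
Let $z$ be given by Lemma~\ref{basic}(a). We have $c^k=\rho(x^{k-1})(\nabla g(x^k)-\nabla g(x^{k-1}))+O(\|\Delta_k\|^2)$. By~\eqref{opt}, $\ip{c^k}{z-x^k}\ge-\lambda_k\omega_k$. The three-point identity for $D_g$ then gives
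\[
D_g(z,x^k)+D_g(x^k,x^{k-1})\le D_g(z,x^{k-1})+C\lambda_k\omega_k+C\|x^k-z\|\,\|\Delta_k\|^2 .
\]
When $x^k$ is near $z$, the last term is at most $D_g(x^k,x^{k-1})$. If $x^k\not\to z$, sum over the pairs of Lemma~\ref{basic}(b), with $r$ small. This gives $D_g(z,x^q)\to0$, contradicting $\|x^q-z\|>r$.
\end{proof}

\subsection{The curves traced under a fast penalty}

\begin{definition}
Let $Z\subset\Omega$ be nonempty and compact. Let $\gamma:[0,\infty)\to\Omega$ be smooth, and put $\nu(\tau)=G(\gamma(\tau))\gamma'(\tau)$. We say that $\gamma$ is \emph{guided by} $Z$ if:
\begin{description}
\item[(G1)] $\dist(\gamma(\tau),Z)\to0$, and $\ip{\nu(\tau)}{z-\gamma(\tau)}>0$ for all $\tau\ge0$ and $z\in Z$;
\item[(G2)] there are times $0=\tau_0<\tau_1<\cdots\to\infty$ such that $\ip{\nu(\tau)}{\gamma(\tau')-\gamma(\tau)}>0$ whenever $\tau_{m-1}\le\tau\le\tau_m\le\tau'$ and $\tau<\tau'$.
\end{description}
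\end{definition}

Condition (G2) does not compare two interior points of the same arc, so an arc may wind around $Z$ many times. Put $Z_m=Z\cup\gamma([\tau_m,\infty))$, which is compact. We first give each arc a rapidly increasing speed and an auxiliary height $\sigma$.

\begin{lemma}\label{lift}
Let $\gamma$ be guided by $Z$, let $m\ge1$ and $b>0$. There are a smooth increasing reparametrization $\Gamma:[0,1]\to\Omega$ of $\gamma|_{[\tau_{m-1},\tau_m]}$, a smooth function $\sigma:[0,1]\to(-\infty,b]$, and $\kappa>0$, such that $\Gamma'(0)=0$, $\sigma(0)=b$, $\sigma(1)=0$, and, with $U=G(\Gamma)\Gamma'$,
\begin{align}
\sigma(T)-\sigma(T')+\ip{U(T)}{\Gamma(T')-\Gamma(T)}&\ge b(T'-T),&&T\le T',\label{B1}\\
\sigma(T)+\ip{U(T)}{y-\Gamma(T)}&\ge\kappa\big(1-T+\|y-\Gamma(1)\|\big),&&y\in Z_m.\label{B2}
\end{align}
\end{lemma}
\begin{proof}
Shift the parameter so that the arc is $\gamma|_{[0,L]}$. By (G1), $\gamma'\ne0$. Hence there are $\kappa_0,u_0>0$ such that
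\begin{equation}\label{near}
\ip{\nu(\tau)}{\gamma(\tau')-\gamma(\tau)}\ge\kappa_0(\tau'-\tau)\qquad(0\le\tau\le L,\ \ 0\le\tau'-\tau\le u_0).
\end{equation}
After decreasing $\kappa_0$, we also have
\begin{equation}\label{cone}
\ip{\nu(\tau)}{y-\gamma(\tau)}\ge\kappa_0\big(L-\tau+\|y-\gamma(L)\|\big)\qquad(0\le\tau\le L,\ y\in Z_m).
\end{equation}
Indeed, by (G1) and (G2), the left side is positive on the compact set $[0,L]\times Z_m$ except at $(L,\gamma(L))$. The same conditions show that the compact set $Z\cup\gamma([L+u_0/2,\infty))$ does not contain $\gamma(L)$. Near the exceptional pair, \eqref{cone} therefore follows from~\eqref{near}.

For $A$ large and all $0\le\tau\le\tau'\le L$,
\begin{equation}\label{exp}
\ip{\nu(\tau)}{\gamma(\tau')-\gamma(\tau)}+\frac{\kappa_0}2\big[\exp(A(\tau'-\tau))(L-\tau')-(L-\tau)\big]\ge0 .
\end{equation}
If $\tau'-\tau\le u_0$, this follows from~\eqref{near}. Otherwise, \eqref{cone} with $y=\gamma(L)$ bounds the first term below by $\kappa_0(L-\tau)-C(L-\tau')$, and it suffices that $\kappa_0\exp(Au_0)\ge2C$.

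Choose $\vartheta\in(0,\pi/2)$ with $\cos\vartheta=\exp(-AL)$, and define
\[
\tau(T)=-\frac1A\log\cos(\vartheta T),\qquad\Gamma=\gamma\circ\tau,\qquad\sigma(T)=b(1-T)-\frac{\kappa_0}2\dot\tau(T)\big(L-\tau(T)\big).
\]
Then $\dot\tau=(\vartheta/A)\sqrt{\exp(2A\tau)-1}$. In particular, $\dot\tau(0)=0$ and
\[
\dot\tau(T')\ge\exp\big(A(\tau(T')-\tau(T))\big)\,\dot\tau(T)\qquad(T\le T').
\]
Multiplying~\eqref{exp} by $\dot\tau(T)$ gives~\eqref{B1}. By~\eqref{cone}, the left side of~\eqref{B2} is at least $b(1-T)+\kappa_0\dot\tau(T)\|y-\Gamma(1)\|$. This gives~\eqref{B2}, because $Z_m$ is bounded and $\dot\tau$ is bounded away from zero on $[1/2,1]$.
\end{proof}

The next lemma is a form of the classical construction of a convex function from cyclically monotone data; see Rockafellar~\cite[Section 24]{R}.

\begin{lemma}\label{interpolation}
Let $Z\subset\R^n$, let $\{x^k\}_{k\ge0}$ be bounded, and let $\sum_{k\ge1}\|\xi_k\|<\infty$. Suppose that
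\begin{description}
\item[(I)] $\ip{\xi_j-\xi_{j+1}}{y-x^j}\le0$ for all $j\ge1$ and $y\in Z\cup\{x^l:l>j\}$;
\item[(II)] $\ip{\xi_i-\xi_k}{x^{i-1}-x^i}\ge0$ for all $1\le i<k$.
\end{description}
Then there is a convex Lipschitz function $F\ge0$ on $\R^n$ that vanishes on $Z$ and satisfies $\xi_k\in\partial F(x^k)$ for all $k\ge1$.
\end{lemma}
\begin{proof}
The affine function $A_k(x)=\sum_{j\ge k}\ip{\xi_j-\xi_{j+1}}{x-x^j}$ has gradient $\xi_k$, and $A_k\to0$ pointwise. So $F=\sup_kA_k$ is convex, Lipschitz and nonnegative. By (I), $F=0$ on $Z$, and $A_k(x^l)\le A_l(x^l)$ for $k<l$. Since $A_i(x^{i-1})=A_{i-1}(x^{i-1})$, condition (II) gives, for $k>l$,
\[
A_l(x^l)-A_k(x^k)=\sum_{i=l+1}^k\ip{\xi_i}{x^{i-1}-x^i}\ge\ip{\xi_k}{x^l-x^k}.
\]
Thus $A_k(x^l)\le A_l(x^l)$ in this case too. Hence $F(x^l)=A_l(x^l)$ and $\xi_l\in\partial F(x^l)$.
\end{proof}

\begin{theorem}\label{T3}
Let $d$ be regular, $\lambda_k\equiv\lambda>0$, and $\{\varepsilon_k\}$ fast. Let $K\subset\Omega$ be compact and convex, and let $\gamma$ be guided by $Z$. Suppose that $\gamma$ and $Z$ lie in the interior of $K$ and in a common hyperplane. Then there are a convex Lipschitz function $F$, an affine function $H$ and a point $x^0\in K$ such that \textup{(A1)--(A3)} hold, $Z\subset S^*$, and the sequence generated by Algorithm~\ref{alg} has the same cluster points as $\gamma(\tau)$ for $\tau\to\infty$.
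\end{theorem}
\begin{proof}
Place the origin in the hyperplane and let $e$ be a unit normal. Put
\[
s(x)=\ip ex,\qquad H=-s/\lambda,\qquad a_k=1/(\lambda\varepsilon_k).
\]
Since $\{\varepsilon_k\}$ is fast, $\sum_ka_k<\infty$.

\emph{Step 1: the sequence.} Let $\Gamma_m,\sigma_m,U_m$ be given by Lemma~\ref{lift} with $b=2^{-m}$. We choose integers $k_1,k_2,\dots$ successively, with $k_{m+1}>4k_m$. Each must exceed finitely many bounds, specified below, which do not depend on the later ones. Put
\[
\beta_m=\sum_{i\ge m}2^{-i}/k_i\le2^{1-m}/k_m .
\]
On the $m$-th block $k_m\le k\le2k_m$, set
\[
x^k=\Gamma_m(T_k)+\Big(\beta_{m+1}+\frac{\sigma_m(T_k)}{k_m}\Big)e,\qquad T_k=\frac k{k_m}-1 .
\]
Then $x^{2k_m}=x^{k_{m+1}}=\gamma(\tau_m)+\beta_{m+1}e$. We keep the sequence constant between blocks and before the first block. If the $k_m$ are large, it lies in $K$ and has the same cluster points as $\gamma$. Since $\sigma_i\le2^{-i}$, the set
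\[
Y_m=\{y+te:\ y\in Z_m,\ t\le\beta_{m+1}\}
\]
contains $Z$ and all $x^l$ with $l\ge2k_m$. Define
\[
w_k=e-c(x^k,x^{k-1}),\qquad\xi_k=a_kw_k .
\]
Call $k$ \emph{resting} if $1\le k\le k_1$ or $2k_m<k\le k_{m+1}$ for some $m$. For such $k$ we have $w_k=e$.

\emph{Step 2: estimates on a block.} Fix $m$, and put $\delta=1/k_m$ and $b=2^{-m}$. Constants may depend on $m$, but not on the integers $k_i$. By~\eqref{reg} and $\beta_{m+1}\le\delta$, all $j$ in the block satisfy
\[
w_j=e-\delta U_m(T_j)+O(\delta^2).
\]
This includes $j=k_m$, because $U_m(0)=0$. For $k_m$ large and $i,j$ in the block, we therefore have $\|w_j\|\le2$ and
\begin{equation}\label{smooth}
\|w_j-w_i\|\le C\delta^2|j-i|,\qquad\|x^j-x^i\|\le C\delta|j-i| .
\end{equation}
For $j<l$ in the block, \eqref{B1} gives
\begin{equation}\label{forward}
\ip{w_j}{x^l-x^j}\le-(b\delta-C\delta^2)(T_l-T_j).
\end{equation}
If $y=\bar y+\beta_{m+1}e$ with $\bar y\in Z_m$, then $\|y-x^j\|\le C(1-T_j+\|\bar y-\Gamma_m(1)\|)$, and~\eqref{B2} gives
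\[
\ip{w_j}{y-x^j}\le-(\kappa\delta-C\delta^2)\big(1-T_j+\|\bar y-\Gamma_m(1)\|\big).
\]
Also $\ip{w_j}e\ge1-C\delta$. Combining these estimates, we find $\kappa'>0$ such that, for $k_m$ large and $j$ in the block,
\begin{equation}\label{key}
\ip{w_j}{y-x^j}\le-\kappa'\delta\|y-x^j\|\qquad\text{for }y\in Y_m\cup\{x^l:l>j\}.
\end{equation}
Finally, since $\{\varepsilon_k\}$ is fast, for any prescribed $\Lambda$ we can take $k_m$ so large that
\begin{equation}\label{ratio}
a_j\ge(1+\Lambda\delta)a_{j+1}\qquad(k_m\le j\le2k_m).
\end{equation}

\emph{Step 3: condition \textup{(I)}.} For $k_m\le j<2k_m$, write
\[
\xi_j-\xi_{j+1}=(a_j-a_{j+1})w_j+a_{j+1}(w_j-w_{j+1}).
\]
By~\eqref{smooth}, \eqref{key} and~\eqref{ratio},
\[
\ip{\xi_j-\xi_{j+1}}{y-x^j}\le a_{j+1}\delta^2(C-\Lambda\kappa')\|y-x^j\|,
\]
which is nonpositive if $\Lambda$ is large.

For $j=2k_m$ we have $\xi_j-\xi_{j+1}=a_jw_j-a_{j+1}e$. If $y\in Y_m$ and $s(y)=\beta_{m+1}=s(x^j)$, the required inequality follows from~\eqref{key}. It extends to all of $Y_m$, because $\ip{\xi_j-\xi_{j+1}}e\ge a_j(1-C\delta)-a_{j+1}\ge0$ when $\Lambda\ge2C$ and $\delta$ is small.

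For every other $j$, we have $\xi_j-\xi_{j+1}=(a_j-a_{j+1})e$. Moreover $s(y)\le s(x^j)$ on $Z$ and at all later iterates. So (I) holds.

\emph{Step 4: condition \textup{(II)}.} The condition is trivial if $i$ is resting. Let $k_m<i\le2k_m$, and put $v=x^{i-1}-x^i$ and $\mu=\ip{w_i}v$. By~\eqref{forward} for the pair $(i-1,i)$ and by~\eqref{smooth}, we have $\mu\ge b\delta^2/2$ for $k_m$ large. We must show that $a_k\ip{w_k}v\le a_i\mu$ for $k>i$.

If $k\le2k_m$, then for $\Lambda$ large,
\[
\ip{w_k}v\le\mu+C\delta^3(k-i)\le\mu\big(1+\Lambda\delta(k-i)\big)\le\mu\,a_i/a_k .
\]
If $k$ is resting, then $a_k\le a_i$ and $\ip{w_k}v=\mu+\ip{c(x^i,x^{i-1})}v\le\mu$, by convexity of $d(\cdot,x^{i-1})$. If $k$ lies in a later block, then
\[
a_k\ip{w_k}v\le C\delta\,a_{k_{m+1}}\le a_{2k_m}b\delta^2/2\le a_i\mu,
\]
provided that $k_{m+1}$ is large. So (II) holds.

\emph{Step 5: the problem.} Let $F$ be given by Lemma~\ref{interpolation}. Since
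\[
\lambda(\varepsilon_k\xi_k+\nabla H)+c(x^k,x^{k-1})=0,
\]
the sequence $\{x^k\}$ is the one generated by Algorithm~\ref{alg}.

For $m\ge2$, the index $j=2k_{m-1}+1$ is resting and $s(x^j)=\beta_m$. The subgradient inequality and $F\ge0$ give
\[
F\ge a_j\max\{s-\beta_m,0\}.
\]
As $\beta_m\to0$, we get $H\ge0$ on $\{F=0\}$. Since $F=H=0$ on $Z$, it follows that $Z\subset S^*$. If $k_{m-1}$ is large, then $\varepsilon_k\ge2\varepsilon_j$ for all $k\ge4k_{m-1}$. For those $k$, the same inequality gives $\lambda\omega_k\le\beta_m$. Therefore
\[
\sum_{k\ge4k_1}\lambda\omega_k\le\sum_{m\ge2}4k_m\beta_m\le\sum_{m\ge2}2^{3-m}<\infty,
\]
which is (A3).
\end{proof}

\subsection{Divergence for distances that are not conformally Bregman}

It remains to find a guided curve that does not converge. We use the familiar fact that small loops tangent to a nonintegrable plane field produce a transverse displacement proportional to their area.

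\begin{lemma}\label{curve}
Let $n\ge3$, and suppose that the regular distance $d$ is not conformally Bregman. Then there is $z\in\Omega$ such that every neighborhood of $z$ contains a segment $Z$ and a curve guided by $Z$ that has no limit. Both lie in one affine subspace of dimension three.
\end{lemma}
\begin{proof}
By Proposition~\ref{frob}, $\alpha_v\wedge\dd\alpha_v\ne0$ at some $z$, for some $v$. Thus there are $v_1,v_2\in\ker\alpha_v(z)$ with $\dd\alpha_v(v_1,v_2)\ne0$ at $z$. We work in the affine space of points $z+u_1v_1+u_2v_2+tv$, with coordinates $(u,t)\in\R^2\times\R$. In this proof $G$ denotes the matrix of the restricted bilinear form in these coordinates.

Let $X_1,X_2$ be the vector fields in $\ker\alpha_v$ that project onto $\partial_{u_1},\partial_{u_2}$. Then $[X_1,X_2]=\chi\,\partial_t$ with $\chi(0)\ne0$. For $p\in\R^2$, the vector $G^{-1}(p,0)$ lies in $\ker\alpha_v$. It equals $\sum_i(Qp)_iX_i$, where $Q$ is the upper left $2\times2$ block of $G^{-1}$, a positive definite matrix. Put $Ju=(-u_2,u_1)$ and $V=G^{-1}(Ju,0)$.

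\emph{Step 1: $V$ drifts along the axis $u=0$.} Send $(u,t)$ to the image of $(0,t)$ under the time-one flow of $u_1X_1+u_2X_2$, with the coefficients held fixed. This is a local diffeomorphism preserving $u$. Let $\Phi$ be the last component of its inverse. Then $\Phi(0,t)=t$ and $u_1X_1\Phi+u_2X_2\Phi=0$. Expanding this identity in the coordinates $(u,\Phi)$, we get
\[
(X_1\Phi,X_2\Phi)=\mu(\Phi)Ju+O(\|u\|^2)
\]
for a smooth function $\mu$. On the axis, $2\mu=[X_1,X_2]\Phi=\chi$, so $\mu(0)\ne0$. Hence
\[
V\Phi=\mu\,\ip{QJu}{Ju}+O(\|u\|^3).
\]
Near the origin, $V\Phi$ has a constant sign off the axis, and $|V\Phi|\ge C^{-1}\|u\|^2$.

\emph{Step 2: the radius changes slowly.} We use one step of the Poincar\'e normal form. Let $Q_0(\Phi)$ be the value of $Q$ on the axis, and put $E_2=\frac12\ip{Q_0^{-1}u}u$. Since $\ip u{Ju}=0$ and $V\Phi=O(\|u\|^2)$,
\[
VE_2=P_3(u,\Phi)+O(\|u\|^4),
\]
where $P_3$ is a cubic form in $u$. The matrix $Q_0J$ has eigenvalues $\pm\mathrm i\varpi$ with $\varpi>0$. On cubic forms, the operator $P\mapsto\ip{\nabla_uP}{Q_0Ju}$ has eigenvalues $\pm\mathrm i\varpi$ and $\pm3\mathrm i\varpi$, so it is invertible. Let $E_3$ be the preimage of $-P_3$; it depends smoothly on $\Phi$. Then $E=E_2+E_3$ is comparable to $\|u\|^2$, and $VE=O(\|u\|^4)$.

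Consequently $|V\log E|\le C|V\Phi|$ off the axis in a small box $\{\|u\|\le r_0,\ |\Phi|\le2t_0\}$, which we take inside the given neighborhood. So there is $M>2$ with the following property. From any point with $|\Phi|\le3t_0/2$ and $u\ne0$ small, each of the levels $\Phi=\pm t_0$ is reached in finite time along $V$ or $-V$, while $\|u\|$ stays within a factor $M/2$ of its initial value.

\emph{Step 3: the curve.} Let $Z=\{u=0,\ |t|\le2t_0\}$. For a smooth function $\varphi(\tau)$ with $|\varphi|<\pi/2$, let $\gamma$ solve
\[
\gamma'=-G^{-1}\big((\cos\varphi)u+(\sin\varphi)Ju,\ 0\big).
\]
If $y$ has coordinates $(u',t')$, then
\begin{equation}\label{guide}
\ip{G\gamma'}{y-\gamma}=\ip{(\cos\varphi)u+(\sin\varphi)Ju}{u-u'}\ge\|u\|\big(\|u\|\cos\varphi-\|u'\|\big).
\end{equation}

We use two kinds of phases. In a \emph{descent}, $\varphi=0$. Then $\|u\|$ decreases strictly and exponentially without vanishing, and the change of $\Phi$ is at most $C$ times the initial value of $\|u\|$. In a \emph{turn}, $\varphi$ vanishes near the ends of the phase and is close in $L^1$ to one of the constants $\pm\pi/2$. By Step 2 and continuous dependence, a turn can bring $\Phi$ within $t_0/8$ of either level $\pm t_0$, while $\|u\|$ stays positive and at most $M$ times its initial value.

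Start with $\Phi=t_0$ and $u\ne0$ so small that each descent below changes $\Phi$ by less than $t_0/8$. Given the curve up to time $\tau_{m-1}$, descend until $\|u\|$ has been divided by $2M$, and then turn to the level $(-1)^mt_0$. Let $r_m>0$ be the minimum of $\|u\|\cos\varphi$ over these two phases. Descend again until $\|u\|<r_m$, and call this time $\tau_m$.

The curve stays in the box, and $\|u(\tau_m)\|\le\|u(\tau_{m-1})\|/2$. Also $\tau_m\to\infty$, since the first descents have durations bounded below. For $\tau'>\tau_m$ we have $\|u(\tau')\|<\|u(\tau_m)\|$. Hence, if $\tau_{m-1}\le\tau\le\tau_m\le\tau'$ and $\tau<\tau'$, then
\[
\|u(\tau')\|<\|u(\tau)\|\cos\varphi(\tau).
\]
By~\eqref{guide}, (G1) and (G2) hold. Finally $|\Phi(\gamma(\tau_m))-(-1)^mt_0|\le t_0/4$, so $\gamma$ has no limit.
\end{proof}

\begin{theorem}\label{T4}
Let $n\ge4$, and let $d$ be a regular proximal distance that is not conformally Bregman. Let $\lambda_k\equiv\lambda>0$, and let $\{\varepsilon_k\}$ be any fast sequence. Then there are a closed ball $K\subset\Omega$, a convex Lipschitz function $F$, an affine function $H$ and a point $x^0\in K$ such that \textup{(A1)--(A3)} hold and the sequence generated by Algorithm~\ref{alg} does not converge.
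\end{theorem}
\begin{proof}
Take a closed ball $K\subset\Omega$ centered at the point $z$ of Lemma~\ref{curve}, and apply that lemma in its interior. Since $n\ge4$, the curve and the segment lie in a hyperplane. Theorem~\ref{T3} gives the result.
\end{proof}

\begin{corollary}\label{threshold}
Let $n\ge4$, let $d$ be regular, and let $\lambda_k\equiv\lambda>0$. Let $\varepsilon_k\to\infty$ be positive and nondecreasing, and suppose that
\[
a=\lim_{k\to\infty}k\Big(\frac{\varepsilon_{k+1}}{\varepsilon_k}-1\Big)
\]
exists in $[0,\infty]$. Then Algorithm~\ref{alg} converges to a solution, for every problem satisfying \textup{(A1)} and \textup{(A3)} and every initial point, if and only if $a<\infty$ or $d$ is conformally Bregman.
\end{corollary}
\begin{proof}
The sequence is tempered if $a<\infty$ and fast if $a=\infty$. Apply Theorems~\ref{T1}, \ref{T2} and~\ref{T4}.
\end{proof}

\noindent{\it Remark 5.1.} Theorem~\ref{T1} cannot be obtained by finding an induced distance. Suppose that $d$ has one in the sense of~\cite[Definition 2.2]{B}. Then~\eqref{three} and~\eqref{opt} give $D(z,x^k)\le D(z,x^{k-1})+\lambda_k\omega_k$ for the point $z$ of Lemma~\ref{basic}. Properties (H5) and (H7) of that definition then give $x^k\to z$, for every penalty sequence. By Theorem~\ref{T4}, the cost~\eqref{example} therefore has no induced distance when $n\ge4$, yet Theorem~\ref{T1} applies to it.

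\medskip
\noindent{\it Remark 5.2.} For distances that are not conformally Bregman, we do not decide the case of fast penalties in dimensions two and three, or the case of penalties that are neither tempered nor fast.

\subsection{Consequences for the stability of hierarchical organizations}

For convex losses and regular costs to change, under (A1)--(A3) and with a constant step, the results have the following meaning.
\begin{itemize}
\item[a)] If the leader's weight grows at a tempered pace, the allocation of tasks converges to a hierarchical optimum. This holds however the costs of changing different tasks interact.
\item[b)] If the leader's weight grows at a fast pace and there are at least four tasks, convergence is guaranteed exactly for conformally Bregman costs. For any other regular cost there are losses for which the allocation approaches the set of hierarchical optima, but travels back and forth along it forever.
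\end{itemize}

\end{document}
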